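# An Order Preserving Multigrid Method for the Obstacle Problem on Uniform Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the discrete Laplacian on a uniform grid of $N$ nodes, in any fixed dimension, we construct a multilevel cycle that preserves the pointwise order, costs $O(N)$ operations and does not depend on the obstacle. Started between the obstacle and the solution, the iterates increase, and each cycle halves the error in the maximum norm, for every load and obstacle. The constant in $O(N)$ is very large. We also show that the multigrid method obtained from a fixed decomposition of the constraint set, swept from coarse to fine, can stagnate for a number of sweeps of order $h^{-2}$.

## 1 Introduction

We consider the discrete obstacle problem

$$\min_{v\in K}F(v),\qquad F(v)=\tfrac12\langle Av,v\rangle-\langle f,v\rangle,\qquad K=\{v\in V:\ v\ge\psi\}.\tag{1}$$

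Here $\Omega$ is any subset of $\{1,\dots,n\}^d$, $V$ is the space of functions on $\mathbb Z^d$ that vanish outside $\Omega$, and $f,\psi\in V$. The pairing is $\langle v,w\rangle=\sum_xv(x)w(x)$, and

$$Av(x)=2d\,v(x)-\sum_{y\sim x}v(y),$$

with the sum over the $2d$ nearest neighbours. Up to scaling, $A$ is the stiffness matrix of linear elements on the uniform Kuhn triangulation of size $h=1/n$. We put $N=n^d$. The solution $u$ satisfies

$$Au\ge f\ \text{ in }\Omega,\qquad Au=f\ \text{ in }U=\{u>\psi\}.\tag{2}$$

Tai [15] solved obstacle problems by splitting $K$, once and for all, into a sum of convex sets attached to overlapping subdomains. When his algorithms start at the obstacle, the iterates satisfy

$$\psi\le u^m\le u,\tag{3}$$

and he derives from this a rate that depends on the overlap but not on $h$. Without a coarse space, that rate deteriorates as the subdomains shrink. He proposed the same construction for multigrid splittings and left its rate open, because coarse corrections destroy (3). This raises two questions. Does the proposed method converge quickly nevertheless? And can any multilevel method keep (3) together with a mesh independent rate and linear cost?

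Later analyses gave up (3) and worked in the energy norm. Tai [16] decomposes $K$ afresh at every step, an approach extended in [3]. Badea, Tai and Wang [1] treat Schwarz methods. The monotone multigrid methods of Kornhuber [8], surveyed in [6], decrease the energy but do not preserve order. The constant governing the global rate of the standard monotone cycle was recently shown to be of exact order $|\log h|^2$ for $d=2$ and $h^{-2/3}$ for $d=3$ [17]. On general graphs, Chen, Peng and Wang [4] give a randomized algorithm which, for (1), reaches relative energy error $\varepsilon$ in time $O(N\log^8N\log(1/\varepsilon))$.

Less is known pointwise. Active set methods produce monotone sequences [7], but their iteration counts can grow under refinement [13]. Even for linear problems in the plane, the maximum norm bound for the standard two-grid method necessarily contains a logarithm of $h$ [14].

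We answer both questions for problem (1). The second has a positive answer in every dimension (Theorem 2). We construct an order preserving cycle of cost $O(N)$ that keeps (3) and halves $\|u-u^m\|_\infty$. Nothing is assumed about $f$, $\psi$, $\Omega$ or the contact set. This also gives computable two-sided bounds for $u$ and a bound on the number of cycles that identify the contact set. The first question has a negative answer for the successive algorithm with coarse-to-fine ordering (Theorem 3).

The idea is to decompose the inequality $Au\ge f$ instead of the set $K$. A coarse unknown is a lower bound for a local average of the error. It is raised only when a mean value inequality allows this, so it cannot overshoot. The rate is then governed by the number of steps that a random walk across the levels needs to reach the contact set.

Several ingredients come from elsewhere. The probabilistic reading of Schwarz methods is due to Lions [9]. Our walk is modelled on Muller's walk on spheres [12], whose length on irregular domains was analysed by Binder and Braverman [2]. In dynamic programming, long steps are known to accelerate value iteration from below [10]. The sampling of heat kernels is in the spirit of [11], and we use summed-area tables [5].

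Section 2 presents the algorithm, and section 3 reduces its rate to two constants. These are estimated in section 4. Section 5 treats the fixed constraint decomposition. Throughout, $|x|=\max_l|x_l|$ and $\varphi^x=\varphi(\cdot-x)$. The letters $c,C$ denote positive constants that depend only on $d$.

## 2 Order preserving multilevel algorithms

A *hierarchy* consists of the following data.

- Lattices $\Lambda_k\subset\mathbb Z^d$ and finitely supported probability vectors $\nu_k$, $k\ge0$, with $\Lambda_0=\mathbb Z^d$ and $\nu_0=\delta_0$.
- Positive integers $R_k$, $k\ge1$, with $R_{k+1}\ge2R_k$.
- For each ordered pair $(i,j)$ with $\{i,j\}=\{k-1,k\}$, nonnegative functions $g_{ij}$ and $\omega_{ij}$ on $\mathbb Z^d$ that vanish for $|x|>R_k$.

We add the pair $(0,0)$, with $g_{00}=\delta_0/2d$ and $\omega_{00}=\sum_{y\sim0}\delta_y/2d$. For all these pairs and all $x\in\Lambda_i$ we require

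$$\sigma_{ij,x}:=\nu_i^x-Ag_{ij}^x-\sum_{y\in\Lambda_j}\omega_{ij}(y-x)\,\nu_j^y\ \ge\ 0.\tag{4}$$

Note that $\sigma_{00,x}=0$. Summing (4) over $\mathbb Z^d$ gives

$$\sum_{y\in\Lambda_j}\omega_{ij}(y-x)+\|\sigma_{ij,x}\|_1=1.\tag{5}$$

Pairing (4) with $e\in V$ gives

$$\langle\nu_i^x,e\rangle=\langle g_{ij}^x,Ae\rangle+\sum_{y\in\Lambda_j}\omega_{ij}(y-x)\langle\nu_j^y,e\rangle+\langle\sigma_{ij,x},e\rangle.\tag{6}$$

A point $x\in\Lambda_i$ is *admissible* for $(i,j)$ if the cube $\{y:|y-x|\le R_k\}$ lies in $\Omega$, where $k=\max(i,j)$. For $(0,0)$ this means $x\in\Omega$. Given a residual $r$ and functions $w_k$ on $\Lambda_k$, the operation $\mathrm{Update}(i,j)$ sets

$$w_i(x)\leftarrow\max\Big\{w_i(x),\ \langle g_{ij}^x,r\rangle+\sum_{y\in\Lambda_j}\omega_{ij}(y-x)\,w_j(y)\Big\}\tag{7}$$

simultaneously at all admissible $x$. Thus $\mathrm{Update}(0,0)$ is a Jacobi step that only accepts increases. Let $L$ be the number of indices $k\ge1$ with $R_k\le n$, and let $\gamma,\mu$ be positive integers.

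**Algorithm 1** *[The recursion $\mathrm{Cycle}(k)$, which is empty for $k>L$].*

1. *Perform $\mathrm{Update}(k,k-1)$.*
2. *Perform $\mathrm{Cycle}(k+1)$ $\gamma$ times.*
3. *Perform $\mathrm{Update}(k-1,k)$.*

**Algorithm 2** *[One iteration $v\mapsto\mathcal Tv$].*

1. *Set $r=f-Av$ in $\Omega$, and $w_k=0$ for $0\le k\le L$.*
2. *Repeat $\mu$ times: $\mathrm{Update}(0,0)$, then $\mathrm{Cycle}(1)$.*
3. *Set $\mathcal Tv=v+w_0$.*

The method is $u^0=\psi$, $u^{m+1}=\mathcal Tu^m$. The obstacle enters only through the initial value.

**Lemma 1** *The map $\mathcal T$ is nondecreasing in $v$ and in $f$, and nonexpansive in $v$ for the maximum norm. If $v\le u$, then $v\le\mathcal Tv\le u$.*

**Proof.** Put $z_k(x)=w_k(x)+\langle\nu_k^x,v\rangle$. Initially $z_k(x)=\langle\nu_k^x,v\rangle$, and finally $z_0=\mathcal Tv$. By (6), the update (7) reads

$$z_i(x)\leftarrow\max\Big\{z_i(x),\ \langle g_{ij}^x,f\rangle+\sum_y\omega_{ij}(y-x)z_j(y)+\langle\sigma_{ij,x},v\rangle\Big\}.$$

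All coefficients are nonnegative, and those of $z_j$ and $v$ add up to one by (5). This proves the first statement.

Now let $e=u-v\ge0$. By (2), $Ae\ge r$ in $\Omega$. Hence (6) shows that every update preserves $0\le w_k(x)\le\langle\nu_k^x,e\rangle$. For $k=0$ this is the second statement. ∎

## 3 Analysis of the convergence

### 3.1 Conditions on the hierarchy

We assume that there are numbers $T_k>0$ and $\epsilon_k\ge0$ such that

$$\|g_{ij}\|_1\ge T_k,\qquad\|\sigma_{ij,x}\|_1\le\epsilon_k\qquad\text{for }\{i,j\}=\{k-1,k\},\ x\in\Lambda_i.\tag{8}$$

In terms of random walks, $T_k$ bounds the duration of a step from below, and $\epsilon_k$ bounds the probability that the walk is lost during the step.

### 3.2 Two technical lemmas

Let $p_t=e^{-tA}\delta_0$ be the transition function of the continuous time random walk with generator $-A$. Its Fourier transform is $\hat p_t(\theta)=\exp(-t\sum_l\lambda(\theta_l))$, where

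$$4\theta^2/\pi^2\le\lambda(\theta)=2-2\cos\theta\le\theta^2\qquad(|\theta|\le\pi).$$

In particular, $p_t(0)\le\min(1,t^{-d/2})$.

For an integer $R\ge1$, let $\bar p_t\le p_t$ be the transition function from $0$ of the walk killed on leaving $Q=\{|x|<R\}$. It vanishes outside $Q$. In $Q$ it satisfies $\partial_t\bar p_t=-A\bar p_t$, and separation of variables gives

$$\bar p_t(x)=\prod_{l=1}^d\ \frac1R\sum_{\substack{0<j<2R\\ j\text{ odd}}}e^{-t\lambda(j\pi/2R)}\cos\frac{j\pi x_l}{2R}.\tag{9}$$

**Lemma 2** *(a) For $R^2\le t\le2R^2$ we have $\bar p_t\ge cR^{-2d}$ in $Q$, and $\bar p_t(x)\ge cR^{-d}$ for $|x|\le R/2$.*

*(b) As a function on $\mathbb R^d$, the right side of (9) has derivatives of order $P$ bounded by $C(d,P)\,t^{-P/2}$.*

**Proof.** For $t$ as in (a), the exponential with $j=1$ is at least $e^{-\pi^2/2}>0.007$, and the others are at most $e^{-j^2}$. For odd $j$ and $|\theta|\le\pi/2$ we have $|\cos j\theta|\le j\cos\theta$. Since $\sum_{j\ge3}je^{-j^2}<0.001$, each factor in (9) is at least $0.006\,R^{-1}\cos(\pi x_l/2R)$. The cosine is at least $1/R$ in $Q$, and at least $1/2$ for $|x|\le R/2$.

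For (b), each factor is an average of $R$ terms $e^{-t\lambda(\theta)}\cos\theta x_l$ with $0<\theta<\pi$. The $m$th derivative of such a term is at most $\theta^me^{-4t\theta^2/\pi^2}\le C(m)t^{-m/2}$ in modulus. ∎

Let $Z=\mathbb Z^d\setminus U$ be the contact set together with the exterior of $\Omega$, and let $\rho(x)=\min_{z\in Z}|x-z|$. The next lemma is all that we need to know about $Z$.

**Lemma 3** *Let $R\ge1$ be an integer and $D=\{0<\rho\le R\}$. Let $AW=1_D$ in $U$ and $W=0$ on $Z$. There is $C_0=C_0(d)$ such that*

$$0\le W\le\Theta(R):=C_0R^d\int_0^{8R^2}p_t(0)\,dt.$$

**Proof.** We may assume that $U$ is nonempty. The value $W(x)$ is the expected time that the walk from $x$ spends in $D$ before it hits $Z$. By the strong Markov property, $W$ attains its maximum at some $x\in D$.

Choose $z\in Z$ with $|x-z|\le R$, and let $\varpi$ be the probability of hitting $z$ by time $8R^2$. Lemma 2(a), with $2R$ in place of $R$, gives

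$$cR^{2-d}\le\int_0^{8R^2}p_t(z-x)\,dt\le\varpi\int_0^{8R^2}p_t(0)\,dt.$$

The Markov property at time $8R^2$ gives $W(x)\le8R^2+(1-\varpi)W(x)$. Hence $W(x)\le8R^2/\varpi$. ∎

In every dimension $\Theta(R)\le CR^{d+1}$. Moreover $\Theta(R)\le CR^2\log(2R)$ for $d=2$, and $\Theta(R)\le CR^d$ for $d\ge3$.

### 3.3 The convergence of the multilevel iteration

Put $M_0=2d\,\Theta(4R_1)$ and $M_k=1+2\Theta(4R_{k+1})/T_k$ for $k\ge1$. Define

$$C_1=M_0+\sum_{k=1}^LM_k\gamma^{1-k},\qquad C_2=\sum_{k=1}^LM_k\epsilon_k.\tag{10}$$

These constants do not depend on $f$, $\psi$ or $\Omega$.

**Theorem 1** *Let the hierarchy satisfy (4) and (8). If $\psi\le v\le u$, then*

$$\|u-\mathcal Tv\|_\infty\le\Big(\frac{C_1}{\mu}+C_2\Big)\|u-v\|_\infty.$$

**Proof.** The error $e=u-v$ is nonnegative, vanishes on $Z$, and satisfies $Ae=r$ in $U$. We compare the algorithm with a Markov chain that depends on $Z$ and is used only in the proof.

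*Step 1: the chain.* Its states are the pairs $(k,x)$ with $0\le k\le L$ and $x\in\Lambda_k$, subject to

$$\rho(x)>R_1+\dots+R_k\qquad\text{if }k\ge1.\tag{11}$$

The states $(0,x)$ with $x\in Z$ are terminal. Any other state $(k,x)$ has the target level

$$j=k+1\ \text{ if }\rho(x)>3R_{k+1},\qquad j=\max(k-1,0)\ \text{ otherwise}.$$

The chain moves to $(j,y)$, $y\in\Lambda_j$, with probability $\omega_{kj}(y-x)$. It is killed with the remaining probability $\|\sigma_{kj,x}\|_1$.

Since $\rho\le n<R_{L+1}$, the chain never goes above level $L$. After an upward move, $\rho(y)>2R_{k+1}\ge R_1+\dots+R_{k+1}$. A downward move decreases $\rho$ by at most $R_k$. So (11) is preserved. In every move $x$ is admissible for $(k,j)$, and $g_{kj}^x$ is supported in $U$.

*Step 2: the number of moves.* Start the chain on level $0$. Let $X_0$ count the moves within level $0$. Let $X_k$ count those between levels $k-1$ and $k$, including a move in which the chain is killed. We claim that

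$$\mathbb EX_k\le M_k.\tag{12}$$

Take $D$ and $W$ from Lemma 3 with $R=4R_{k+1}$. Give the state $(i,x)$ the value $\langle\nu_i^x,W\rangle\ge0$, and give the killed chain the value zero. By (6), each move decreases the expected value by at least $\langle g_{ij}^x,1_D\rangle\ge0$. The expected sum of these quantities over all moves is therefore at most $\Theta(4R_{k+1})$.

For $k=0$, each move within level $0$ contributes $1/2d$. For $k\ge1$, each move from $k$ to $k-1$ contributes at least $T_k$, because $\rho(x)\le3R_{k+1}$ places the support of $g_{k,k-1}^x$ in $D$. The moves from $k-1$ to $k$ outnumber these by at most one. This proves (12). In particular, the chain stops almost surely, and it is killed with probability at most $C_2$.

*Step 3: comparison with the algorithm.* The deficit $\Delta(k,x)=\langle\nu_k^x,e\rangle-w_k(x)$ is initially at most $\|e\|_\infty$. It never increases, and it vanishes at terminal states. Let $j$ be the target level of $(k,x)$. Since $Ae=r$ on the support of $g_{kj}^x$, (6) and (7) show that $\mathrm{Update}(k,j)$ produces

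$$\Delta_{\rm new}(k,x)\le\sum_y\omega_{kj}(y-x)\,\Delta_{\rm old}(j,y)+\|\sigma_{kj,x}\|_1\|e\|_\infty.\tag{13}$$

List the updates of Algorithm 2 in the reverse order of their execution. Let the chain scan this list, making a move from $k$ to $j$ at the next entry $\mathrm{Update}(k,j)$. Induction over the executed updates, using (13), bounds the deficit at any state by $\|e\|_\infty$ times the probability that the chain, scanning those updates backwards from that state, fails to reach a terminal state. In particular,

$$(u-\mathcal Tv)(x)\le\|e\|_\infty\ \mathbb P\big(\text{the chain from }(0,x)\text{ is killed or runs out of entries}\big).$$

To estimate the second event, attach nondecreasing time stamps to the list. The $m$th call of $\mathrm{Cycle}(k)$, counted backwards from $m=0$, occupies the interval $[m\gamma^{1-k},(m+1)\gamma^{1-k}]$, and its two updates receive the endpoints. The entries $\mathrm{Update}(0,0)$ receive $1,\dots,\mu$. Then both updates between $k-1$ and $k$ occur at every multiple of $\gamma^{1-k}$ in $(0,\mu)$.

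A move between these levels thus waits at most $\gamma^{1-k}$, and a move within level $0$ waits at most $1$. The list suffices whenever

$$X_0+\sum_{k=1}^LX_k\gamma^{1-k}<\mu.$$

By (12) and Markov's inequality, this fails with probability at most $C_1/\mu$. ∎

## 4 Hierarchies for the obstacle problem

### 4.1 Overlapping cubes

The simplest hierarchy has $\Lambda_k=\mathbb Z^d$, $\nu_k=\delta_0$ and $R_k=2^k$. Let $g_{ij}$ be the Green function of $\{|x|<R_k\}$ with pole at $0$, and let $\omega_{ij}=\delta_0-Ag_{ij}\ge0$. An update then solves a linear Dirichlet problem on each cube and retains the central value if it is an increase. It can be computed by convolutions.

Here $\epsilon_k=0$. Pairing $\omega_{ij}$ with $\sum_lx_l^2$ shows that we may take $T_k=R_k^2/2d$. For $d=2$ this gives $M_k\le C(k+1)$, so $O(\log^2n)$ V-cycles ($\gamma=1$) halve the error. For $d\ge2$, the constant $C_1$ is bounded when $\gamma>2^{d-2}$.

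However, every level is as large as the finest one. Linear cost requires coarse lattices on which (4) still holds exactly and the losses $\epsilon_k$ are very small.

### 4.2 Heat kernel averages on coarse lattices

Fix the exponents

$$q=4d+3,\qquad a=q(d-1)+d+1,$$

$$\kappa=(q+1)(d+1)+a+1,\qquad P=2\kappa+4(q+1)(d+1)+2.$$

Let $\beta\ge2$ be an integer. For $k\ge1$ put

$$s_k=\beta^k,\qquad b_k=s_k^{q-1},\qquad t_k=s_k^{2q},\qquad R_k=3s_k^{q+1},$$

and let $b_0=1$, $t_0=0$. Take $\Lambda_k=b_k\mathbb Z^d$. For $k\ge1$, let $\nu_k$ be the restriction of $p_{t_k}$ to $\{|x|\le s_k^{q+1}\}$, normalized to mass one. The width $\sqrt{t_k}$ of this average is much larger than the spacing $b_k$ and much smaller than $R_k$.

Let $\{i,j\}=\{k-1,k\}$. Write $s=s_k$, $R=R_k$, $Q=\{|x|<R\}$ and $\epsilon=s^{-\kappa}$. Define

$$\omega_{ij}(y)=(1-\epsilon)\,b_j^d\,p_{2t_k-t_j}(y)\,1_{\{|y|\le s^{q+1}\}},$$

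$$g^*=(1-\epsilon)\int_{t_i}^{2t_k}\bar p_t\,dt+\epsilon\int_{t_i}^{2R^2}\bar p_t\,dt.\tag{14}$$

The second integral supplies a small positive margin throughout $Q$. It will absorb all approximation errors.

Divide $Q$ into at most $(2R/b_i+1)^d$ boxes with at most $b_i$ nodes per side. If $i\ge1$, extend $g^*$ from $Q$ to $\mathbb R^d$ by (9). On each box let $g_{ij}$ be the Taylor polynomial of $g^*$ of degree $P-1$ about a point of that box. If $i=0$, the boxes are single nodes and we take $g_{ij}=g^*$. Outside $Q$ we put $g_{ij}=0$.

**Lemma 4** *If $\beta$ is large enough, depending only on $d$, this is a hierarchy satisfying (4) and (8) with $T_k=t_k/2$ and $\epsilon_k=2s_k^{-\kappa}$.*

**Proof.** Call a quantity *negligible* if its modulus is at most $C(d,m)s^{-m}$ for every $m$, uniformly in $\beta$, $k$ and the lattice points involved. Note that $s_{k-1}\ge s^{1/2}$ for $k\ge2$.

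*Truncation.* A coordinate $Y_t$ of the walk satisfies $\mathbb Ee^{\theta Y_t}=e^{t(2\cosh\theta-2)}$. This is at most $e^4$ for $\theta=s^{-q}$ and $t\le2t_k$. By Doob's inequality, the walk leaves $\{|x|\le s^{q+1}\}$ by time $2t_k$ with probability at most $2de^{4-s}$. Consequently

$$\|\nu_k-p_{t_k}\|_1,\qquad\|\nu_{k-1}-p_{t_{k-1}}\|_1,\qquad\|p_t-\bar p_t\|_1\quad(t\le2t_k)\tag{15}$$

are negligible. The middle one is zero for $k=1$.

*Sampling.* Put $\tau=2t_k-t_j\ge t_j$. We claim that

$$\sum_{y\in\Lambda_j}b_j^d\,p_\tau(y-x)\,p_{t_j}(z-y)-p_{2t_k}(z-x)\tag{16}$$

is negligible. It vanishes for $j=0$. For $j\ge1$ write $b_j^d1_{\Lambda_j}(y)=\sum_\xi e^{\mathrm i\xi\cdot y}$, where $\xi$ runs over $(2\pi/b_j)\{0,\dots,b_j-1\}^d$. The term $\xi=0$ gives $p_{2t_k}(z-x)$. By Parseval's formula, any other term has modulus at most

$$\max_\theta\hat p_\tau(\theta)\,\hat p_{t_j}(\theta+\xi)\le e^{-4t_j/b_j^2}=e^{-4s_j^2}.$$

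Indeed, for some $l$, one of $\theta_l$ and $\theta_l+\xi_l$ has distance at least $\pi/b_j$ from $2\pi\mathbb Z$. There are fewer than $b_j^d$ such terms, and the claim follows.

Define $\Phi$ by $\sum_{y\in\Lambda_j}\omega_{ij}(y-x)\nu_j^y=(1-\epsilon)\Phi^x$. It is supported in $Q$. By the tail estimate, (15) and (16), $\Phi-\bar p_{2t_k}$ is negligible. Since $Q$ has polynomially many points in $s$, so is $\|\Phi\|_1-1$.

*Positivity.* Lemma 2(b) and the choice of $P$ give, for $i\ge1$,

$$\max_Q|g_{ij}-g^*|\le CR^2s_i^{-P}\le CR^2s^{-P/2}\le C\epsilon R^{-2d}/s.\tag{17}$$

For $i=0$ the left side is zero. By Lemma 2(a), $g^*\ge c\epsilon R^{-2d}$ in $Q$. Since $s\ge\beta$, we get $g_{ij}\ge0$ for large $\beta$.

In $Q$, (14) gives $Ag^*=\bar p_{t_i}-(1-\epsilon)\bar p_{2t_k}-\epsilon\bar p_{2R^2}$. There we have

$$\sigma_{ij,x}(x+\cdot)=\epsilon\bar p_{2R^2}+(\nu_i-\bar p_{t_i})+(1-\epsilon)(\bar p_{2t_k}-\Phi)+A(g^*-g_{ij}).$$

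The first term is at least $c\epsilon R^{-2d}$. The next two are negligible, and the last has modulus at most $4d$ times the bound (17). So the sum is positive for large $\beta$. Outside $Q$ the functions $\nu_i$, $\Phi$ and $g_{ij}$ vanish, and $-Ag_{ij}\ge0$. This proves (4).

Finally, (5) gives $\|\sigma_{ij,x}\|_1=1-(1-\epsilon)\|\Phi\|_1\le2\epsilon$ for large $\beta$. The first integral in (14) extends over an interval of length at least $t_k$. Hence (15) and (17) give $\|g_{ij}\|_1\ge t_k/2$ for large $\beta$. ∎

### 4.3 Mesh independence and cost

We count exact arithmetic operations and comparisons. The weights $\omega_{ij}$ and the polynomial coefficients of $g_{ij}$ depend only on $d$ and the levels. Like the stencils of any multigrid method, they are regarded as tabulated.

**Theorem 2** *For every $d\ge1$ there are $\beta,\gamma,\mu$, depending only on $d$, such that Algorithm 2 with the hierarchy of §4.2 has the following properties for all $n$, $\Omega$, $f$ and $\psi$.*

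1. *$\mathcal T$ is nondecreasing in $v$ and $f$, and nonexpansive in $v$ for the maximum norm.*
2. *If $\psi\le v\le u$, then $v\le\mathcal Tv\le u$ and $\|u-\mathcal Tv\|_\infty\le\frac12\|u-v\|_\infty$.*
3. *One application of $\mathcal T$ costs at most $C(d)N$ operations.*

**Proof.** The order properties and nonexpansiveness are Lemma 1. From $\Theta(R)\le CR^{d+1}$ and Lemma 4 we obtain

$$M_k\le C\beta^{(q+1)(d+1)}s_k^{a}\le Cs_k^{\kappa-1}\qquad(k\ge1),$$

with $C$ independent of $\beta$. Hence $C_2\le C\sum_{k\ge1}\beta^{-k}$. Fix $\beta$ so large that Lemma 4 applies and $C_2\le1/4$. From now on, constants may depend on this $\beta$.

Take $\gamma=\beta^{a+1}$. Then $M_k\gamma^{1-k}\le C\beta^{-k}$, so $C_1$ has a bound independent of $n$. Choose $\mu$ at least four times this bound. Theorem 1 gives the factor $1/2$.

To estimate the cost, first tabulate the $d$-dimensional partial sums of $1_\Omega$ and of $x^\alpha r(x)1_\Omega(x)$, for all monomials of degree less than $P$. This takes $O(N)$ operations. Afterwards, testing whether a cube lies in $\Omega$ takes $O(1)$ operations. So does summing $r$ against a polynomial of degree less than $P$ over a box.

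An update between levels $k-1$ and $k$ concerns at most $Nb_{k-1}^{-d}$ points. At each of them, (7) involves at most $(2R_k/b_{k-1}+1)^d\le Cs_k^{2d}$ boxes and at most as many weights. The update therefore costs at most $CNs_k^{(3-q)d}$. It is executed $\mu\gamma^{k-1}\le\mu s_k^{a+1}$ times. Since

$$a+1+(3-q)d=4d+2-q=-1,$$

the total is at most $CN\sum_k\beta^{-k}$. The Jacobi steps cost $O(N)$. ∎

**Corollary** *Let $u^0=\psi$ and $u^{m+1}=\mathcal Tu^m$. For $m\ge1$,*

$$u^m\le u\le u^m+\|u^m-u^{m-1}\|_\infty.$$

*The sets $\{u^m>\psi\}$ increase and are contained in $U$. If $U$ is nonempty, they equal $U$ as soon as*

$$m>\log_2\frac{\max_U(u-\psi)}{\min_U(u-\psi)}.$$

**Proof.** The enclosure follows from $2\|u-u^m\|_\infty\le\|u-u^{m-1}\|_\infty\le\|u-u^m\|_\infty+\|u^m-u^{m-1}\|_\infty$. The rest follows from $u^{m-1}\le u^m\le u$ and $\|u-u^m\|_\infty\le2^{-m}\|u-\psi\|_\infty$. ∎

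## 5 Stagnation of the fixed constraint decomposition

We return to the method proposed in [15]. Let $n$ be a power of two, $\Omega=\{1,\dots,n-1\}^d$ and $\psi=0$. Let $\phi_{k,p}$ be the hat function at $p$ on the Kuhn triangulation of $2^k\mathbb Z^d$. These triangulations are nested and centrally symmetric, and the stiffness matrix on level $k$ is $2^{k(d-2)}$ times a copy of $A$. The constraint set decomposes as

$$K=\sum_k\ \sum_{p\in\Omega\cap2^k\mathbb Z^d}\{t\phi_{k,p}:t\ge0\}.$$

Algorithm 2 of [15], with relaxation parameter one, starts with all coefficients zero. It minimizes $F$ over one nonnegative coefficient at a time. We let each sweep run from the coarsest level to the finest, in any order within the levels. In this section $u^m$ denotes its iterate after $m$ sweeps.

**Theorem 3** *For every $d\ge1$ and every sufficiently large power of two $n=1/h$, there is a load $f$ with $u\ne0$ such that, for $1\le m\le ch^{-2}$,*

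$$\|u^m-u\|_\infty\ge c\|u^0-u\|_\infty,\qquad F(u^m)-F(u)\ge c\,\big(F(u^1)-F(u)\big).$$

**Proof.** Call a point of $\mathbb Z^d$ even or odd according to its coordinate sum. Let $G(r)$ be the result of one projected Gauss–Seidel pass from zero for $A$, with load $r$ and constraint $\xi\ge0$. Thus $\xi=G(r)$ satisfies

$$2d\,\xi(p)=\Big(r(p)+\sum_{p'\sim p,\ p'\text{ earlier}}\xi(p')\Big)_+.$$

We need two properties of $G$. First, induction along the ordering shows that $G(A\xi)=\xi$ if $\xi\ge0$ is supported on one parity class. Second,

$$\|G(r)-G(r')\|_2\le\|r-r'\|_2/d.\tag{18}$$

To see this, let $y=|G(r)-G(r')|$. Then $2d\,y(p)-\sum_{p'\sim p,\,p'\text{ earlier}}y(p')\le|r(p)-r'(p)|$. Multiply by $y(p)$ and sum. The left side becomes $d\|y\|_2^2+\frac12\langle Ay,y\rangle$, which gives (18).

*The data.* Put

$$\chi_0=2\sum_{p\in2\mathbb Z^d,\ p/2\text{ odd}}\phi_{1,p},\qquad\chi=\chi_0-1_{\rm odd}.$$

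An odd point is the midpoint of an edge $[p,p']$ of level $1$ for which $p/2$ and $p'/2$ have opposite parity. So $\chi_0=1$ at odd points, and $0\le\chi\le2$. Also $\chi$ is $4$-periodic, satisfies $\chi(-x)=\chi(x)$, and vanishes on $4\mathbb Z^d$.

Fix a nonzero $\zeta_0\in C_c^\infty((0,1)^d)$ with $0\le\zeta_0\le1$, and let $\zeta(x)=\zeta_0(x/n)$. Take $u=\zeta\chi$ and $f=Au$ in $\Omega$. Then $u$ solves (1), and $F(v)-F(u)=\frac12\|v-u\|_A^2$, where $\|v\|_A^2=\langle Av,v\rangle$. Put $\eta=n^{d/2-1}$, and write $v\simeq v'$ if $\|v-v'\|_2\le C\eta$. This covers pointwise differences of size $O(1/n)$.

*The first sweep.* The hat functions of level $k$ on $\mathbb Z^d$ sum to one. Hence $A\phi_{k,p}$ is orthogonal to every $2^k$-periodic function. For $k=2$, the function $\chi A\phi_{2,p}$ thus has sum zero, and it is symmetric about $p$. Taylor expansion of $\zeta$ gives $|\langle Au,\phi_{2,p}\rangle|\le Cn^{-2}$.

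Let $z$ be the sum of the corrections from all levels $k\ge2$. It lies in the span of the $\phi_{2,p}$, and $F(z)\le0$. By the Poincaré inequality,

$$\tfrac12\|z\|_A^2\le\langle Au,z\rangle\le Cn^{d/2-2}\|z\|_2\le C\eta\|z\|_A.$$

So $\|z\|_A\le C\eta$ and $Az\simeq0$.

On level $1$, let $y=2\sum_{p/2\text{ odd}}\zeta(p)\phi_{1,p}$. Then $u-y\simeq-\zeta1_{\rm odd}$. Since $1_{\rm odd}$ is $2$-periodic, $\langle\zeta1_{\rm odd},A\phi_{1,p}\rangle=O(1/n)$. The load vector of this level is therefore $\simeq(\langle Ay,\phi_{1,p}\rangle)_p$. By the two properties of $G$, the correction from level $1$ is some $y'\simeq y$.

On level $0$, the load is

$$A(u-z-y')\simeq-A(\zeta1_{\rm odd})\simeq A(\zeta1_{\rm even}).$$

So the finest coefficients after the first sweep are $\xi^1\simeq\zeta1_{\rm even}$. It follows that $u^1-u\simeq z+\zeta$, and

$$F(u^1)-F(u)\le C\eta^2.\tag{19}$$

*The later sweeps.* A step that changes a finest coefficient by $t$ decreases $F$ by at least $dt^2$. By (19) and the Cauchy–Schwarz inequality, $\|\xi^m-\xi^1\|_2\le C\eta\sqrt m$. On $4\mathbb Z^d$ we have $u=0$ and $u^m\ge\xi^m\ge0$, because all components are nonnegative. Therefore

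$$\|u^m-u\|_2\ge\|\zeta\|_{\ell^2(4\mathbb Z^d)}-C\eta\sqrt m\ge n^{d/2}\big(c-C\sqrt m/n\big).$$

If $m/n^2$ is below a small constant, this gives $\|u^m-u\|_\infty\ge c$ and, by the Poincaré inequality, $\|u^m-u\|_A\ge c\eta$. Together with $\|u\|_\infty\le2$ and (19), these are the assertions. ∎

## 6 Conclusion

The loss of monotonicity noticed in [15] is a real obstruction. In Theorem 3, one sweep stores a smooth overshoot in the fine components, and the coarse components cannot remove it because they may not become negative. That example uses data oscillating on the scale of the mesh, and it does not cover other orderings of the levels or the parallel algorithm.

Theorem 2 shows that monotonicity is nevertheless compatible with optimal multigrid complexity. The rate holds from the first cycle, so no separate phase for identifying the contact set has to be analysed.

The result has limits. Since $\mathcal Tv\ge v$, the iteration must start below the solution, and $u^0=\psi$ always does. The constants of §4.2 are far too large for computation, whereas the hierarchy of §4.1 is simple but has superlinear cost. Finally, Lemma 4 uses the explicit heat kernel of the uniform grid. We have not proved an analogue for variable coefficients or unstructured meshes.
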